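# EXTENDED PROPORTIONAL ROUTING AT THE OPTIMAL DISTANCE FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Routers for simulation-augmented generation select $k$ of $n$ simulations, and have recently been trained to minimize the mEJR+ factor of the selected slate. Factor 3 is always attainable and factor 1 is not. We study the range in between when, as in routing, the voters are also the candidates. Suppose that a group deserving $\ell$ representatives is promised $\max\{1,\ell-g\}$ of them. We show that the best worst-case loss $g$ has a phase transition at factor 2. Below 2 it is at least $k-3$. At 2 it is $O(\log k)$ and $\Omega(\log k/\log\log k)$. At every fixed factor above 2 it is bounded by a constant, provided $n\ge k^2$, but just above 2 it is not zero. The guarantee at factor 2 is achievable in expected polynomial time, and is compatible with giving every simulation the same selection probability. Moreover, a single ranking gives $\ell-O(\log n\log 2k)$ representatives at factor 2 for all $k$ at once. Our main tool is a rounding theorem for arbitrary sequences of sets, in which the error on a set depends on how far earlier sets protrude from it and not on its size.

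## 1 INTRODUCTION

Simulation-augmented generation (Milli et al., 2026) answers a normative question by consulting simulated members of a population. Consulting all $n$ of them is expensive, so a *router* chooses a slate of $k$. Kraiczy et al. (2026) ask that this slate be proportionally representative in a metric space of viewpoints.

**The question.** Anonymous (2027) train such a router by reinforcement learning, with a reward derived from the *mEJR+ factor*. A slate has factor at most $\beta$ if every group that deserves $\ell$ representatives, and lies within distance $r$ of an unselected candidate, has a member with $\ell$ representatives within distance $\beta r$. They show how to compute the factor of a given slate. They also observe empirically that one learned ranking works well for several values of $k$. This leaves open what the reward is aiming at. How well can the best possible router do, and can a single ranking do as well?

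**Prior work and its limitations.** Exact mEJR+ can be unsatisfiable (Aziz et al., 2024; He et al., 2026). The SEAR rule of Aziz et al. (2024) satisfies the weaker axiom mPJR+, under which the $\ell$ representatives may be close to different members of the group. The triangle inequality then gives factor 3 (Anonymous, 2027). We know of no published guarantee below 3 that gives a single member nearly all of the group's representatives.

**Our approach: overlap pays for its own rounding error.** The fractional slate that gives every simulation weight $k/n$ has factor 2, because a group of radius $r$ lies within distance $2r$ of each of its members. The difficulty is to round it. Cohesive groups can overlap in arbitrary ways, and independent rounding errs by about $\sqrt\ell$ on a group that deserves $\ell$ seats.

However, if a group overlaps a tighter group that extends beyond it, then a common member is close to both groups and has a surplus. We round so that the error on each group grows only with the square root of the largest such surplus. The surplus then absorbs all but a logarithmic part of the error.

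Our contributions are:

- **A phase transition at factor 2.** The optimal number of seats that a group must give up, when it always keeps its first seat, is linear in $k$ below factor 2 and is $(\log k)^{1-o(1)}$ at factor 2. For $n\ge k^2$ it is independent of $k$ above 2 (Theorem 1).
- **Compatibility with equal selection probabilities.** The $O(\log k)$ bound holds for every outcome of a lottery with uniform marginals. In terms of group diameters it holds for any symmetric dissimilarity, without the triangle inequality (Theorem 2).
- **One ranking for all slate sizes.** Every prefix of a single ranking attains factor 2 up to $O(\log n\log 2k)$ seats (Theorem 3).
- **A rounding theorem.** We bound the rounding error for any sequence of sets by a local measure of its distance from a laminar family (Theorem 4).

### 1.1 Preliminaries

Let $N=[n]$ index the simulations, which serve as both voters and candidates. Fix a prompt, and let $\Delta$ be the pseudometric on $N$ given by the viewpoints of the responses. A *slate* is a set $X\subseteq N$ of size $k<n$, and we call its members *seats*. Write $B(i,r)=\{j:\Delta(i,j)\le r\}$ and
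$$r_X(S)=\min_{c\in N\setminus X}\ \max_{i\in S}\Delta(i,c).$$
Note that $\operatorname{diam}S\le 2r_X(S)$. For a vector $x$ and a set $Z$, write $x(Z)=\sum_{i\in Z}x_i$.

**Definition 1.** A slate $X$ is a *$(\beta,g)$-approximation* of mEJR+ if, for every $\ell\in[k]$ and every $S\subseteq N$ with $|S|\ge\ell n/k$, some $i\in S$ satisfies
$$|X\cap B(i,\beta\, r_X(S))|\ge\max\{1,\ell-g\}.$$

The case $g=0$ says that the mEJR+ factor is at most $\beta$. The maximum with 1 ensures that no group loses its first seat. Let $g^\star(\beta,k)$ be the least integer $g\ge0$ such that every instance with $n\ge k^2$ has a $(\beta,g)$-approximation. Thus $g^\star(3,k)=0$.

A slate satisfies *proportionally representative fairness* (PRF) in its diameter form (Aziz et al., 2024) if, for every $S$ with $|S|\ge\ell n/k$, at least $\ell$ seats are each within distance $\operatorname{diam}S$ of some member of $S$.

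All implied constants are absolute. Running times assume exact solution of semidefinite programs and eigenvalue problems.

## 2 REPRESENTATION AT FACTOR TWO

**Theorem 1 (Phase transition).** *Let $k\ge4$.*

1. *If $\beta<2$, then $g^\star(\beta,k)\ge k-3$.*
2. *We have $g^\star(2,k)=O(\log k)$ and $g^\star(2,k)=\Omega(\log k/\log\log k)$.*
3. *If $0<\varepsilon\le1$, then $g^\star(2+\varepsilon,k)=O(\varepsilon^{-1}\log(2/\varepsilon))$.*
4. *There is a constant $\beta_0>2$ such that $g^\star(\beta_0,k)\ge1$ for all large $k$.*

The lower bounds are proved in Section 3, and part 3 in Appendix B.2. The upper bound in part 2 follows from a stronger statement, valid for every $n$.

**Theorem 2 (Fair slates at factor 2).** *For $k\ge2$ there is $g=O(\log k)$ with the following property. Let $n>k$, and let $\Delta$ be any symmetric nonnegative function on $N\times N$ with zero diagonal. There is a lottery over slates that selects each simulation with probability $k/n$, such that for every slate $X$ in its support, every $\ell\in[k]$ and every $S$ with $|S|\ge\ell n/k$, some $i\in S$ satisfies*
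$$|X\cap B(i,\operatorname{diam}S)|\ge\max\{1,\ell-g\}.$$
*If $k$ divides $n$, these slates also satisfy PRF. If $\Delta$ is a pseudometric, they are $(2,g)$-approximations, and some $(2,g)$-approximation can be found in expected polynomial time.*

**Theorem 3 (One ranking).** *For every pseudometric there is an ordering of $N$ with the following property for all $k<n$ and $\ell\in[k]$. Every $S\subseteq B(c,r)$ with $c\in N$ and $|S|\ge\ell n/k$ has a member that is within distance $2r$ of at least $\ell-O(\log n\log2k)$ of the first $k$ simulations.*

Both theorems rest on a statement that involves no distances.

**Definition 2 (Spill).** Let $w\in[0,1]^N$, and let $S_1,\dots,S_m\subseteq N$ be a sequence of sets. The *spill* of $S_t$ is
$$\sigma_t=\max_{i\in S_t}\ w\Big(\bigcup\{S_u: u\le t,\ i\in S_u\}\setminus S_t\Big),$$
and is $0$ if $S_t$ is empty.

A laminar family listed in order of size has zero spill.

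**Theorem 4 (Rounding with small spill).** *There is a constant $C$ with the following property. Let $w(N)=k$ be a positive integer, let $\tau\ge1+\ln k$, and let $\mathcal A$ be a family of disjoint subsets of $N$. In expected time polynomial in $n$ and $m$, one can sample $X\subseteq N$ such that:*

*(a) $\Pr[i\in X]=w_i$ for all $i$. Always $|X|=k$ and $|X\cap A|\ge\lfloor w(A)\rfloor$ for all $A\in\mathcal A$.*

*(b) For each fixed $Z\subseteq N$, with probability at least $1-2e^{-\tau}$,*
$$\big||X\cap Z|-w(Z)\big|\le C\big(\tau+\sqrt{\tau\, w(Z)}\big).$$

*(c) For each fixed $t$, with probability at least $1-7k^2e^{-\tau}$,*
$$\big||X\cap S_t|-w(S_t)\big|\le C\big(\tau+\sqrt{\tau\,\sigma_t}\big).$$

Parts (a) and (b) are of a known type (Bansal, 2019). The new part is (c), where the spill replaces the weight.

### 2.1 The Rounding Algorithm

The algorithm is a random walk $x_0=w,x_1,\dots$ in $[0,1]^N$. A coordinate is *floating* if it lies in $(0,1)$, and $F$ denotes the current set of floating coordinates. Only these coordinates move.

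**Steps.** We use the following result of Bansal & Garg (2017), stated as Theorem 2.5 in Bansal (2019). For any subspace of $\mathbb R^F$ of dimension at least $|F|/6$, a semidefinite program yields a nonzero positive semidefinite matrix $U$ whose range lies in the subspace and which satisfies $U\preceq12\operatorname{diag}(U)$.

Write $U=\sum_{a=1}^d z_az_a^\top$ with $z_1,\dots,z_d$ nonzero and orthogonal. A *step* adds to $x$ a uniformly random one of the vectors $\pm\gamma z_a$. Here $\gamma$ is the largest number for which all $2d$ moves stay in the cube and have $\ell_1$-norm at most 1. Conditionally on the past, the increment $\xi$ satisfies
$$\mathbb E\xi=0,\qquad\|\xi\|_1\le1,\qquad\mathbb E(\alpha\cdot\xi)^2\le12\sum_i\alpha_i^2\,\mathbb E\xi_i^2\quad\text{for all }\alpha.\tag{1}$$

Each step either fixes a coordinate with probability at least $1/(2n)$, or increases $\|x\|_2^2$ by at least $1/n^2$ in expectation. So the expected number of steps is $O(n^3)$.

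Let $\xi_p=x_{p+1}-x_p$. We need concentration for sets that grow during the walk, and adapt the potential argument of Bansal (2019). Put $\Lambda(\mu)=400\tau+40\sqrt{\tau\mu}$.

**Lemma 1 (Concentration).** *Let $Z_0\subseteq Z_1\subseteq\cdots$, where $Z_p$ is determined before $\xi_p$ is drawn, and let $D_p=\sum_{p'<p}\xi_{p'}(Z_{p'})$. Fix $\mu\ge0$. With probability at least $1-2e^{-\tau}$, every $p\ge1$ with $x_p(Z_{p-1})\le\mu+|D_p|$ satisfies $|D_p|\le\Lambda(\mu)$.*

*Proof.* Fix $\lambda$ with $|\lambda|\le1/200$, and let $\varphi(y)=\lambda y-100\lambda^2y^2$. Define
$$Y_p=\sum_{i\in Z_p}\big(\varphi(x_{p+1,i})-\varphi(x_{p,i})\big)=\alpha\cdot\xi_p-100\lambda^2Q.$$
Here $Q=\sum_{i\in Z_p}\xi_{p,i}^2\le1$, and $\alpha$ is supported on $Z_p$ with $|\alpha_i|=|\lambda-200\lambda^2x_{p,i}|\le2|\lambda|$.

By (1), conditionally on the past, $|Y_p|\le1$, $\mathbb EY_p=-100\lambda^2\mathbb EQ$, and
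$$\mathbb EY_p^2\le(96\lambda^2+2\cdot10^4\lambda^4)\,\mathbb EQ\le100\lambda^2\,\mathbb EQ.$$
Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\sum_{p'<p}Y_{p'})$ is a supermartingale. The sum telescopes in each coordinate, so it is at least $\lambda D_p-100\lambda^2x_p(Z_{p-1})$.

Apply the maximal inequality for nonnegative supermartingales to $\lambda$ and $-\lambda$, with $\lambda>0$. With probability at least $1-2e^{-\tau}$,
$$\lambda|D_p|\le\tau+100\lambda^2x_p(Z_{p-1})\quad\text{for all }p.$$
If $x_p(Z_{p-1})\le\mu+|D_p|$, this gives $|D_p|\le2\tau/\lambda+200\lambda\mu$. Take $\lambda=\min\{1/200,\sqrt{\tau/\mu}/10\}$. □

In particular, each fixed set $Z$ satisfies, with probability at least $1-2e^{-\tau}$,
$$|x_p(Z)-w(Z)|\le\Lambda(w(Z))\quad\text{for all }p.\tag{2}$$

**Classes and forests.** Let $s_j=4^j\tau$. For each index $t$, take the least $j\ge0$ with $\sigma_t\le s_j$. Put $t$ in *class $j$* if $w(S_t)>3s_j$, and otherwise leave it unclassified.

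Within a class, the *parent* of $t$ is the least $u>t$ in the class with $S_u\cap S_t\ne\varnothing$, if there is one. This defines a forest. Write $b\preceq u$ if $b=u$ or $b$ is a descendant of $u$, and put
$$L_u=\bigcup_{t\preceq u}S_t,\qquad R(b,u)=\bigcup_{b\preceq t\preceq u}S_t\setminus S_u.$$

**Lemma 2 (Forest structure).** *In class $j$, incomparable nodes $t,u$ have $L_t\cap L_u=\varnothing$. Moreover, $w(R(b,u))\le2s_j$ whenever $b\preceq u$.*

*Proof.* Write $s=s_j$. If $t<u$ are in the class and their sets intersect, then $w(S_t\setminus S_u)\le\sigma_u\le s$.

We first show by induction on $u-t$ that in this case $t\preceq u$. The parent $t'$ of $t$ satisfies $t'\le u$. If $t'<u$, then $S_{t'}$ and $S_u$ each miss weight at most $s$ of $S_t$, so they intersect, and induction applies. Descendants of incomparable nodes are incomparable, so the first claim follows.

Next, every ancestor of $b$ misses weight at most $s$ of $S_b$. Indeed, if this holds for a node, then its parent misses at most $2s<w(S_b)$. The parent therefore intersects $S_b$, and so misses at most $s$.

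Now let $K=S_b\cap S_u$, so that $w(K)>2s$. Each $S_t$ with $b\preceq t\preceq u$ contains at least half the weight of $K$. For $i\in K$, let
$$E_i=\bigcup\{S_t:t\le u,\ i\in S_t\}\setminus S_u,$$
which has weight at most $s$. Every element of $R(b,u)$ belongs to $E_i$ for at least half of $K$ by weight. Hence
$$\tfrac12\,w(K)\,w(R(b,u))\le\sum_{i\in K}w_i\,w(E_i)\le s\,w(K).\qquad\square$$

The *skeleton* of a class consists of the nodes that do not have exactly one child. Leaves have disjoint sets of weight more than $3\cdot4^j$, so the skeleton of class $j$ has at most $2k/(3\cdot4^j)$ nodes.

Set $\theta_j=500s_j$ and $H_j=200\cdot2^j$. Since $2s_j+\Lambda(2s_j)\le\theta_j$, Lemma 2 and (2) show that each fixed pair $b\preceq u$ in class $j$ satisfies
$$\Pr\big[x_p(R(b,u))\le\theta_j\text{ for all }p\big]\ge1-2e^{-\tau}.\tag{3}$$

**Heirs.** The walk proceeds in rounds. Nodes start *active* and may become inactive permanently. A node may designate one child as its *heir*, and never changes this choice. Initially, exactly the nodes with one child have heirs.

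Let $W_t$ be the union of the sets on the path that starts at $t$ and follows heirs downward. This path ends at a skeleton node $b$, so $W_t=S_t\cup R(b,t)$. The set $W_t$ can only grow over time. The algorithm will control $x(W_t)$ in place of $x(S_t)$.

For an active node $u$, and for an active child $c$ of $u$, define
$$\mathrm{In}(u)=W_u\setminus\bigcup_{c'\text{ active child of }u}W_{c'},\qquad\mathrm{Out}(c)=W_c\setminus W_u.$$
The ancestors of an active node will always be active. The sets $W_c$ of siblings are disjoint by Lemma 2. So, by induction, every active $t$ satisfies
$$\mathbf 1_{W_t}=\sum_{u\preceq t\text{ active}}\mathbf 1_{\mathrm{In}(u)}-\sum_{u\preceq t\text{ active},\ u\ne t}\mathbf 1_{\mathrm{Out}(u)}.\tag{4}$$

**Blocks and parts.** At the start of a round, traverse the active nodes of class $j$ in postorder. Concatenate the floating elements of their In sets into one list, and those of their Out sets into a second list, keeping repetitions. Cut each list into consecutive *blocks* of $x$-mass in $[H_j,H_j+1)$, except that the last block may be lighter.

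At every step we also partition $F$ into *parts*. Each $A\in\mathcal A$ with $|A\cap F|\ge2$ gives a part $A\cap F$, and the remaining floating coordinates, if any, form one more part.

> **Algorithm 1** Rounding with small spill
>
> Set $x\leftarrow w$. While $F\ne\varnothing$, run the following round.
>
> 1. Let $f(Z)=x(Z\cap F)$ and $f=f(N)$, evaluated at the start of the round.
> 2. In each class $j$, deactivate every node $t$ with $f(L_t)\le\theta_j$.
> 3. If $x(R(b,u))>\theta_j$ for some skeleton nodes $b\preceq u$ of some class $j$, deactivate all nodes of all classes. We call this an *abort*.
> 4. Every active node with no heir and exactly one active child makes that child its heir.
> 5. Form the blocks.
> 6. While $|F|>f/2$, take a step that preserves the sum of $x$ over every block and every current part.
>
> Return $X=\{i:x_i=1\}$.

**Lemma 3 (Feasibility).** *At every step, the constraints leave a subspace of dimension at least $|F|/6$. There are at most $2\tau$ rounds. In a round in which a node $t$ of class $j$ is active, $x(W_t)$ changes by at most $4(H_j+1)$.*

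*Proof.* The parts preserve $x(N)=k$. Hence $f$ is an integer and $|F|\ne1$. There are at most $\lceil|F|/2\rceil\le2|F|/3$ parts.

To count blocks, consider a class $j$ with an active node. Call an active node with no active child an *active leaf*. Active leaves have disjoint sets $L_t$, each with $f(L_t)>\theta_j$, so there are at most $f/\theta_j$ of them.

If $c$ is the only active child of $u$, then $c$ is the heir of $u$, and $\mathrm{Out}(c)=\varnothing$. Otherwise $u$ is in the skeleton and $\mathrm{Out}(c)\subseteq R(b,u)$ for a skeleton node $b$. No abort has occurred, so $f(\mathrm{Out}(c))\le\theta_j$. The number of nodes $c$ of this second kind is at most twice the number of active leaves.

The Out list therefore has mass at most $2f$. Summing (4) over the roots, whose sets $W_t$ are disjoint, shows that the In list has mass at most $3f$. Since $f>\theta_j\ge H_j$, the class has at most $5f/H_j+2\le7f/H_j$ blocks. All classes together have at most $14f/200<|F|/6$ blocks. This proves the dimension bound.

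Each round at least halves $f$, so there are at most $1+\log_2k\le2\tau$ rounds.

Finally, a subtree is consecutive in postorder. By (4), the change in $x(W_t)$ is the change on an interval of the In list minus the change on an interval of the Out list. Complete blocks contribute nothing. Each interval has at most two partial blocks, and the mass of a partial block stays in $[0,H_j+1]$ throughout the round. □

**Proof of Theorem 4.** The walk is a bounded martingale, which gives the marginals. For $A\in\mathcal A$, the sum $x(A)$ is preserved until $A$ has at most one floating coordinate. At that point more than $w(A)-1$ of its coordinates equal 1. This proves (a), and (b) follows from (2).

For (c), let $j$ be least with $\sigma_t\le s_j$. Then $s_j\le\tau+4\sigma_t$, so it suffices to bound the error by $O(\sqrt{\tau s_j})=O(2^j\tau)$. If $t$ is unclassified, this follows from (b).

Suppose that $t$ is in class $j$. There are at most $k^2/2$ skeleton pairs over all classes. By (3), except with probability $(k^2+2k)e^{-\tau}$, no abort occurs and $x(R(b,t))\le\theta_j$ holds at all times for every skeleton node $b\preceq t$. We work on this event.

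Let $p^*$ be the time at which $t$ becomes inactive, or the final time if it never does. With $W_t$ evaluated at the relevant step,
$$|X\cap S_t|-w(S_t)=\sum_{p<p^*}\xi_p(W_t)-\sum_{p<p^*}\xi_p(W_t\setminus S_t)+\sum_{p\ge p^*}\xi_p(S_t).$$
We bound the three sums in absolute value.

- The first is at most $8\tau(H_j+1)$ by Lemma 3.
- For the second, the sets $W_t\setminus S_t$ increase over time, and each has the form $R(b,t)$ with $b$ in the skeleton. Lemma 1 with $\mu=\theta_j$ bounds the sum by $\Lambda(\theta_j)$.
- For the third, apply Lemma 1 to the sets that are empty before $p^*$ and afterwards equal the part of $S_t$ that was floating at time $p^*$. This part had mass at most $\theta_j$ at that time, by the deactivation rule. The sum is again at most $\Lambda(\theta_j)$.

All three bounds are $O(2^j\tau)$. The total failure probability is at most $(k^2+2k+4)e^{-\tau}\le7k^2e^{-\tau}$. □

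### 2.2 From Rounding to Slates

Let $\mathcal L$ be a list of pairs $(G,\delta)$ with $\operatorname{diam}G\le\delta$, in nondecreasing order of $\delta$. We use two such lists.

- The *full list* contains $(G,\operatorname{diam}G)$ for every nonempty $G\subseteq N$.
- For a pseudometric, the *ball list* contains $(B(c,r),2r)$ for every $c\in N$ and every distance $r$ from $c$ to a voter. It has at most $n^2$ entries.

**Cells.** Put $q=\lceil n/k\rceil$ and go through $\mathcal L$. At $(G,\delta)$, as long as $G$ has $q$ voters that are not yet in a cell, make $q$ of them a new *cell* of *width* $\delta$. This is the greedy capture procedure of Chen et al. (2019) and Ebadian & Micha (2025). There are at most $k$ cells, and
$$\text{for each }(G,\delta)\in\mathcal L,\text{ fewer than }q\text{ voters of }G\text{ lie outside cells of width at most }\delta.\tag{5}$$

**Prefixes.** For each $(G,\delta)$, order the voters $i\in G$ by nondecreasing $|B(i,\delta)|$. Let $S_1,S_2,\dots$ be the nonempty prefixes of these orders, listed in the order of $\mathcal L$. Write $\delta_t$ for the value of $\delta$ belonging to $S_t$, and $i_t$ for its last voter.

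For $i\in S_t$, every $S_u$ with $u\le t$ that contains $i$ lies in $B(i,\delta_t)$. So under uniform weights,
$$\sigma_t\le\max_{i\in S_t}w\big(B(i,\delta_t)\setminus S_t\big)=w\big(B(i_t,\delta_t)\setminus S_t\big).\tag{6}$$

**Proof of Theorem 2.** Apply Theorem 4 to these prefixes, with $w_i=k/n$, with the cells as $\mathcal A$, and with $\tau=\ln(18k^5)$.

*The first seat.* Every cell has weight at least 1 and so receives a seat. Let $(G,\delta)\in\mathcal L$ and $S\subseteq G$ with $|S|\ge\ell n/k$. By (5), $S$ meets a cell of width at most $\delta$. A common member is within distance $\delta$ of a seat. If $k$ divides $n$, then $S$ meets at least $\ell$ such cells. For the full list this gives PRF.

*One prefix.* Fix $t$, and let $z$ be the right side of (6). Apply part (c) to $S_t$ and part (b) to $B(i_t,\delta_t)\setminus S_t$. With probability at least $1-9k^2e^{-\tau}=1-1/(2k^3)$,
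$$|X\cap B(i_t,\delta_t)|\ge w(S_t)+z-2C\big(\tau+\sqrt{\tau z}\big)\ge w(S_t)-C'\tau,\tag{7}$$
where $C'=2C+C^2$.

*All groups.* A union bound over the prefixes would introduce a dependence on $n$. We instead bound the weight of the voters for whom (7) fails.

For each voter $i$ and each $\ell\in[k]$, let $t(i,\ell)$ be the least $t$ with $i_t=i$ and $w(S_t)\ge\ell$, if one exists. Call $i$ *unlucky* if (7) fails for some $t(i,\ell)$. This has probability at most $1/(2k^2)$, so the unlucky voters have expected weight at most $1/(2k)$. With probability at least $1-1/(2k)$ their weight is less than 1. In that case we call the run *successful*.

Consider a successful run, and let $S\subseteq G$ have $w(S)\ge\ell\ge2$, where $(G,\delta)\in\mathcal L$. The members of $S$ that are not unlucky have weight more than $\ell-1$. Let $i$ be the last of them in the order on $G$. Then $i$ ends a prefix of weight at least $\ell-1$, so $t(i,\ell-1)$ exists and $\delta_{t(i,\ell-1)}\le\delta$. By (7),
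$$|X\cap B(i,\delta)|\ge\ell-g_0,\qquad\text{where }g_0=1+\lceil C'\tau\rceil=O(\log k).$$
Together with the first seat, some member of $S$ has $\max\{1,\ell-g_0\}$ seats within distance $\delta$.

*Computation.* With the ball list, a successful run returns a $(2,g_0)$-approximation. The guarantee just proved can be tested in polynomial time: for each $(G,\delta)$ and $\ell$, check that fewer than $\ell n/k$ voters of $G$ fall short. We repeat the algorithm until the test is passed.

*The lottery.* Use the full list and put $g=g_0+1$. Let $\mathcal G$ be the set of slates that meet every cell and satisfy the displayed guarantee of the theorem. We must show that $w$ is in the convex hull of their indicator vectors. By separation, it suffices to find, for every $y\in\mathbb R^N$, a slate $X'\in\mathcal G$ with $y(X')\le y\cdot w$.

The slates that meet every cell are the bases of a transversal matroid. Let $X^*$ be a base minimizing $y$, and put $\Gamma(X)=y(X)-y(X^*)\ge0$. The output of the algorithm has $\mathbb E\Gamma=y\cdot w-y(X^*)$. So some successful output $X$ has $\Gamma(X)\le\mathbb E\Gamma/(1-1/(2k))$.

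By the exchange theorem of Brualdi (1969), there is a bijection $\pi:X\setminus X^*\to X^*\setminus X$ such that every $X-i+\pi(i)$ is a base. Hence at most one exchange produces a base $X'$ with
$$\Gamma(X')\le(1-1/k)\,\Gamma(X)\le\mathbb E\Gamma.$$
An exchange removes at most one seat from any ball, and $X'$ still meets every cell. So $X'\in\mathcal G$. □

Theorem 3 follows by applying Theorem 4 recursively. The proof is in Appendix B.1.

## 3 LOWER BOUNDS

Both constructions place voters at the vertices of a weighted graph and use shortest-path distances. In both, $n=kq$ and $q$ can be arbitrarily large.

### 3.1 Below Factor Two

**Proof of Theorem 1(1).** Take a star with $k-1$ leaves and unit edges, with $q\ge2$ voters at each vertex. If a vertex has no seat, its voters form a group with $r_X=0$ that lacks its first seat. So in any $(\beta,g)$-approximation, each vertex has exactly one seat.

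The voters at the leaves deserve $k-1$ seats and have $r_X\le1$. Each of them has at most two seats within distance $\beta<2$. Thus $g\ge k-3$. □

### 3.2 At and Just Above Factor Two

The next construction realizes Hoffman's tree example from discrepancy theory (see Matoušek, 2013) in a metric space. The obstacle is that overlapping groups create surplus. We keep the surplus small by encoding all root-to-leaf paths in one nested sequence of groups.

**Proposition 1.** *For an integer $g\ge0$, put $d=2g+6$, $h=6g+16$ and $P=d+d^2+\dots+d^h$. For every $k>P$, there are instances with arbitrarily large $n$ that have no $\big(2+\frac1{24P},\,g\big)$-approximation.*

Since $\log P=O((g+1)\log(g+2))$, this gives the lower bound in Theorem 1(2). Taking $g=0$ gives Theorem 1(4).

*Proof.* Let $\eta=1/(8P)$ and $\beta=2+\eta/3$. Take a complete $d$-ary tree of height $h$. It has $P$ non-root nodes. Build a graph as follows.

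- For each non-root node $v$, create a *pair* of vertices $a_v,b_v$, joined by an edge of length 1.
- For each internal node $u$, create a *hub* $y_u$, joined to $a_v$ by an edge of length 3 for every child $v$ of $u$.
- Traverse the tree depth first, writing $b_v$ on entering $v$ and $a_v$ on leaving it. For $t\in[2P]$, create a hub $c_t$, joined to each of the first $t$ written vertices by an edge of length $\rho_t=4+t\eta$.
- Attach $k-P-1$ *remote* vertices to $c_1$ by edges of length 100.

For a large even $q$, put $q/2$ voters at each pair vertex and $q$ at each remote vertex. Distribute $q$ more voters over the hubs, at least two on each. Suppose that $X$ is a $(\beta,g)$-approximation.

*Every pair has a seat.* If a pair had no seat, its $q$ voters would have $r_X\le1$, while all other vertices are at distance at least $3>\beta$. Likewise, every remote vertex has a seat. Designate one seat in each pair and at each remote vertex. Exactly one *spare* seat remains, so every hub has an unselected voter.

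Call $v$ *marked* if the designated seat of its pair is at $a_v$.

*Every internal node has a marked child.* For an internal node $u$, consider the voters at the vertices $a_v$, where $v$ ranges over the children of $u$. They deserve $d/2=g+3$ seats and have $r_X\le3$. So one of them, say at $a_v$, has three seats within distance $3\beta<7$.

The only vertices within that distance, other than hubs, are $a_v$, $b_v$, and $a_{v'}$ for siblings $v'$ of $v$. If no child of $u$ were marked, this voter would have at most the designated seat at $b_v$ and the spare seat.

*A marked path gives a violation.* It follows that there is a path $v_1,\dots,v_h$ of marked nodes from a child of the root to a leaf. Let $t$ be the position at which $b_{v_h}$ is written. The first $t$ written vertices consist of some number $D$ of complete pairs, together with $b_{v_1},\dots,b_{v_h}$. They contain exactly $D$ designated seats. Their voters form a group $S$ that deserves $D+h/2$ seats and has $r_X(S)\le\rho_t$.

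Since $\rho_t\le4.25$, we have $\beta\rho_t<2\rho_t+2\eta<9$. Consider a path of length at most $\beta\rho_t$ from a member of $S$ to a pair vertex.

- If the path avoids all hubs $c_{t'}$, it stays among the $d$ pairs of one set of siblings and their hub.
- If it visits a hub $c_{t'}$, it uses two edges of length $\rho_{t'}>4$ and has no room for another edge. Then $2\rho_{t'}<2\rho_t+2\eta$, so $t'\le t$, and the path ends among the first $t$ written vertices.

Counting the spare seat, every member of $S$ has at most $D+d+1$ seats within distance $\beta\rho_t$. But $D+h/2-g=D+d+2$, a contradiction. □

## 4 DISCUSSION

Factor 2 is the natural worst-case benchmark for a router trained on the mEJR+ factor. Below it, some geometries force a large group to lose almost its whole entitlement. At factor 2, logarithmically many seats suffice to cover all rounding errors. Exact factor 2 is nevertheless impossible, even though every voter is a candidate. A reward that discounts a few seats can therefore set a target that the undiscounted reward cannot always reach.

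These results describe what is attainable when the viewpoint geometry is known. They do not show that a router can learn such slates from the prompt alone. Our constants are large, and the bounds are not informative at $k=10$.

Several questions remain. The bounds at factor 2 differ by a factor of $\log\log k$. The lower bound uses the requirement that every entitled group keeps its first seat, and we do not know whether a constant loss is possible without it. The ranking of Theorem 3 does not guarantee that first seat. Finally, the best factor attainable with no loss lies in $[\beta_0,3]$, and its value is open.

## A RELATED WORK

**Social choice.** EJR+ is due to Brill & Peters (2023), and the metric versions of the justified representation axioms to Kellerhals & Peters (2024). Ebadian & Micha (2025) obtain lotteries with uniform marginals by sampling from greedily formed groups. Our cells follow their approach, but we correlate the choices made in different cells.

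Cookson et al. (2026) show that 2 is the optimal approximation of the Droop core when voters are candidates. That notion concerns each voter's nearest representative, whereas we count up to $k$ representatives at every radius. Kalayci & Micha (2026) study proportionality of the prefixes of a sequence of panels. Hazon et al. (2026) obtain logarithmic additive losses for a PJR-type axiom in temporal elections with single-crossing preferences.

**Discrepancy and rounding.** Preserving sums on consecutive blocks while halving the number of floating variables is the method of Bohus (1990) for a bounded number of permutations. The steps of our walk, and the idea of combining linear constraints with concentration, come from Bansal & Garg (2017) and Bansal (2019). Our additions are the notion of spill, the forests with heirs that reduce each spill class to two short lists, and the use of surplus to absorb the error.

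## B DETAILS OMITTED FROM SECTION 2

### B.1 Proof of Theorem 3

Use the ball list and its at most $n^3$ prefixes $S_t$ from Section 2.2. For $i\in S_t$, put $Z_{t,i}=B(i,\delta_t)\setminus S_t$. Let $z_t=|Z_{t,i_t}|$, which is the largest size of these sets. Set $\tau=\ln(28n^7)$.

Starting from $Y=N$, split every set $Y$ with $|Y|\ge2$ in two. To do so, apply Theorem 4 on the ground set $Y$, with uniform weights $\lfloor|Y|/2\rfloor/|Y|$ and the sets $S_t\cap Y$. The output is the left child of $Y$, and its complement in $Y$ is the right child. The leaves of the resulting binary tree, read from left to right, define the ordering.

By a union bound, with probability at least $1/2$, every split satisfies (b) for all sets $Z_{t,i}\cap Y$ and (c) for all sets $S_t\cap Y$. Fix such an outcome. The errors of the two children are negatives of each other, so the bounds apply to both.

Put $\mu_Y=|Y|/n$ and $e_Y(Z)=|Y\cap Z|-\mu_Y|Z|$. We claim that for suitable constants $C_1,C_2$, every tree node $Y$ satisfies
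$$|e_Y(Z)|\le C_1\tau+C_2\sqrt{\tau\mu_Yz}\tag{8}$$
both for $(Z,z)=(Z_{t,i},|Z_{t,i}|)$ and for $(Z,z)=(S_t,z_t)$.

The claim is trivial at the root. If it holds at $Y$, then
$$|Y\cap Z_{t,i}|\le2\mu_Y|Z_{t,i}|+(C_1+C_2^2)\tau.$$
This bounds the weight of $Z_{t,i}\cap Y$. As in (6), the same expression with $z_t$ in place of $|Z_{t,i}|$ bounds the spill of $S_t\cap Y$.

Let $Y'$ be a child of $Y$, and put $\kappa=|Y'|/|Y|\in[1/3,2/3]$. Theorem 4 gives, in both cases,
$$|e_{Y'}(Z)|\le\kappa|e_Y(Z)|+C\Big(1+\sqrt{C_1+C_2^2}\Big)\tau+C\sqrt{6\tau\mu_{Y'}z}.$$
The first term is at most $\frac23C_1\tau+\sqrt{2/3}\,C_2\sqrt{\tau\mu_{Y'}z}$. Choosing $C_2$ large, and then $C_1$ large, completes the induction.

Adding the bounds (8) for $S_t$ and $Z_{t,i_t}$ yields
$$|Y\cap B(i_t,\delta_t)|\ge\mu_Y|S_t|+\mu_Yz_t-2C_1\tau-2C_2\sqrt{\tau\mu_Yz_t}\ge\mu_Y|S_t|-O(\tau).\tag{9}$$

The first $k$ simulations form a disjoint union of tree nodes at distinct depths. A node at depth $j$ has size $\lfloor n/2^j\rfloor$ or $\lceil n/2^j\rceil$, and the depth is at most $\lceil\log_2n\rceil$. So the union involves $O(\log2k)$ nodes.

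Given $S\subseteq B(c,r)$, its last member in the order on this ball ends a prefix $S_t\supseteq S$ with $\delta_t\le2r$. Summing (9) over the nodes gives this member at least $k|S|/n-O(\log n\log2k)$ of the first $k$ simulations within distance $2r$. □

### B.2 Proof of Theorem 1(3)

Form the cells from the ball list, and let $r_A$ be half the width of a cell $A$. For $j\in\mathbb Z$, put $\rho_j=(1+\varepsilon/2)^j$.

Call $A$ *$j$-small* if $2r_A\le\varepsilon\rho_{j-1}$. Call it *$j$-medium* if it is not $j$-small and $r_A\le\rho_j$. A $j$-medium cell has $r_A\le\rho_j<3r_A/\varepsilon$. So each cell is $j$-medium for at most $D=O(\varepsilon^{-1}\log(2/\varepsilon))$ values of $j$.

Let $M_j$ be the union of the $j$-medium cells. Partition $M_j$ into *clusters* by repeatedly choosing a ball of radius $\rho_j$ that contains the most remaining voters of $M_j$, and removing those voters. Over all $j$, each voter lies in at most $D$ clusters.

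We choose one seat per cell by the method of Beck & Fiala (1981). Start with $x_i=1/q$ for all voters in cells. While $F\ne\varnothing$, preserve the sum on every cell and on every cluster with more than $2D$ floating coordinates.

A cell with a floating coordinate has at least two, so the cells impose at most $|F|/2$ constraints. The clusters impose fewer than $|F|/2$. Hence we can move in a nonzero direction until another coordinate becomes integral. At the end, every cell has one seat, and every cluster $T$ has at least $|T|/q-2D$ seats. Add arbitrary voters to obtain a slate $X$.

Let $|S|\ge\ell n/k$ and $r=r_X(S)$. The first seat is guaranteed by (5), as before. Since $n\ge k^2$ and $kq<n+k$, we have $|S|/q\ge\ell-1$. If $r=0$, then (5) shows that $S$ meets at least $\ell-2$ cells of width zero, whose seats are at distance zero from all of $S$.

Otherwise choose $j$ with $\rho_{j-1}<r\le\rho_j$. Let $S'$ be the part of $S$ in $j$-small cells, and let $S''=S\cap M_j$. By (5), $|S'|+|S''|>|S|-q$.

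At least $|S'|/q$ small cells meet $S$. Their seats are within distance $2r+\varepsilon\rho_{j-1}\le(2+\varepsilon)r$ of every member of $S$.

If $S''\ne\varnothing$, let $T$ be the first cluster at scale $j$ that meets $S''$. The greedy choice ensures $|T|\ge|S''|$. A member of $T\cap S$ is within distance $2\rho_j\le(2+\varepsilon)r$ of all seats in $T$, and these seats are distinct from those in small cells.

In either case, some member of $S$ has at least
$$\frac{|S'|+|S''|}{q}-2D\ge\ell-2D-2$$
seats within distance $(2+\varepsilon)r$. □
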